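# Goodness of fit in place of surrogacy: long-term treatment effects when treatment is unrecorded in a target study

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial often records a treatment and a short-term exposure, while a target study records the exposure and a long-term outcome. Combining the two usually requires surrogacy, which is regarded as uncheckable because neither study contains both treatment and outcome. We show that when the treatment is used but unrecorded in the target population, the fit of a working model can replace this assumption. We assume no causal graph and do not restrict direct effects or outcome confounding. We ask instead that one number, the prevalence of as-if-random uptake, avoid a small exceptional set. For every closed linear regression model we find the exact set of long-term effects that remain possible. For generalized linear models the only obstruction is piecewise label shift. For general function classes we construct a finite-sample confidence interval that is valid, whatever the causal mechanism, at all prevalences outside a set of measure $\delta$. For linear moment models on a finite space, the optimal length of such an interval has order $\min(1,n^{-1/2}\delta^{-m})$, where the exponent $m$ is determined by the model and the distributions of exposure and covariates.

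## 1. Introduction

Whether a treatment is worth taking usually depends on outcomes that occur after its trials have ended. Cohorts and registries record such outcomes, but often not who was treated. Wen and Sarvet (2025) connect the two kinds of data through an exposure that both measure. They show that the long-term treatment effect (LTE) equals a stochastic exposure effect (SEE), obtained by averaging the target study's outcome regression over the exposure distribution found in the trial.

Their result rests on a form of surrogacy (their Assumption 2): given exposure and covariates, treatment has no further bearing on the outcome. They note that this could be tested if treatment were recorded in the target study, and they name it as the first limitation of their work.

In this paper we show that the assumption can often be dropped, provided the treatment is in use in the target population. The target data are then a mixture in which treated individuals form an unlabelled component. A direct effect enters the outcome regression multiplied by a function of a likelihood ratio, and the trial reveals that ratio. Typically the product lies outside the analyst's working model. The rest of the population can cancel the resulting misfit at a few prevalences, but not at many. A model that fits is therefore informative about the counterfactual outcome. We determine when this reasoning identifies the LTE, and how precisely.

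### 1.1 Related literature.

Surrogacy goes back to Prentice (1989). Athey et al. (2019) study the same two-sample design, express the bias that arises when surrogacy fails, and give worst-case bounds. Recent work restores point identification through other causal assumptions. Hung and Chen (2026) use proxies, and Liu and Ghassami (2026) use an instrument with a structural outcome equation.

The closest idea comes from causal discovery, where an observed constraint vouches for an unobservable one. Entner et al. (2013) verify adjustment sets in this way, and Bhattacharya and Nabi (2022) verify the front-door model. Tsamardinos et al. (2012) and Schkoda et al. (2024) draw conclusions about variables that are never measured together. These arguments assume faithfulness to a graph, which is justified by taking all of its parameters to be generic (Meek, 1995). Faithfulness does not yield uniformly consistent procedures (Robins et al., 2003), and near-violations are common in large graphs (Uhler et al., 2013).

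Another tradition identifies causal quantities from functional form (Heckman, 1979; Shimizu et al., 2006), and Chesher (1984) reads a specification test as a test for hidden heterogeneity. We also build on the classical fact that a two-component mixture preserves independence only in special cases (Yule, 1903; Dawid, 1980).

Our results go beyond this work in four respects. First, a single scalar is required to be generic, and no graph is needed. Second, we cover general regression and moment restrictions, of which conditional independence is one case. Third, these restrictions concern only the observed law, so the data can refute them. Fourth, the guarantees hold in finite samples, uniformly over causal mechanisms, and attain the optimal rate in linear moment models.

### 1.2 Motivating examples.

We adapt two examples of Wen and Sarvet (2025).

*Example 1.* A cessation aid ($A$) is on sale, but a health survey does not ask about it. The survey records smoking status ($M$), covariates ($L$) and mortality ($Y$), and a trial gives the effect of the aid on smoking. The aid may also affect mortality directly. If mortality risk in the survey is additive in $M$ and $L$, Corollary 1(b) can rule this out.

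*Example 2.* A counselling programme ($A$) promotes pre-exposure prophylaxis, whose use ($M$) is recorded at several visits. The programme may keep changing behaviour after the trial ends. Suppose that, given covariates, infection risk in the target cohort depends on these visits only through the last. Corollary 1(c) can then show that the SEE captures the entire effect.

### 1.3 Organization of the paper.

Sections 2 and 3 describe the data and the role of prevalence. Section 4 gives the identification results. Section 5 constructs the confidence interval and establishes its optimality. Proofs are in the appendices.

## 2. Data structure

### 2.1 Notation.

Let $A$ be treatment, $L$ baseline covariates, $M$ a vector of post-treatment exposures, and $W=(L,M)$. The outcome $Y$ is binary; Theorem 1(i) and Theorem 3 hold for any $Y\in[0,1]$. The trial records $(A,W)$ and the target study records $(W,Y)$. For a measure $\nu$ we write $\nu[h]=\int h\,d\nu$.

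Let $P$ be the law of $(W,Y)$ in the target population, with $W$-marginal $p$ and regression function $\mu(w)=E_P(Y\mid W=w)$. Fix a treatment level $a$. Let $Q$ be the law of the counterfactuals $(W^a,Y^a)$ in that population, with $W$-marginal $q$ and regression function $\mu_Q$.

We retain Assumptions 1, 3, 4 and 5(i) of Wen and Sarvet (2025), which concern consistency, randomization and transport of the exposure. They identify $q$: draw $L$ from the target population, then draw $M$ from its law given $L$ in arm $a$. We therefore call $(P,q)$ the *observed laws*. We do not make their Assumption 2.

### 2.2 Target estimand.

The LTE and the SEE are defined through
$$\Psi^a=Q[Y],\qquad \Psi^g=q[\mu].$$
The second is the g-formula of Wen and Sarvet (2025). With $d=\mu_Q-\mu$,
$$\Psi^a-\Psi^g=q[d].$$
The function $d$ absorbs both direct effects and unmeasured confounding. Surrogacy implies $d=0$.

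## 3. On study design

**Assumption 1 (Unrecorded uptake).** For some $t\in(0,1)$ and some law $R$,
$$P=P_t:=(1-t)R+tQ.$$

A share $t$ of the population receives $a$ for reasons unrelated to prognosis, such as supply or the order of a rollout. We call $t$ the *prevalence*. Everyone else follows the arbitrary law $R$, and may take $a$ or other treatments in a confounded way. Neither $t$ nor $R$ is known.

By itself the assumption says little. It holds whenever $\Pr(A=a\mid W^a,Y^a)$ is bounded away from zero. Identification comes from the form of our guarantees: **for every pair $(R,Q)$, they hold at all $t$ outside a small set that depends on the pair.** In effect, we suppose that $t$ has not been tuned to $R$ and $Q$. Theorem 4 shows that an exceptional set cannot be avoided.

**Remark 1.** Suppose an unmeasured confounder has $K$ levels, with probability $\pi_k$ of receiving $a$ at level $k$. Replace every $\pi_k$ by $t+(1-t)\pi_k$, keeping the relative frequencies of other treatments fixed. This replaces the target law $R$ by $P_t$. Such segments fill the cube $(0,1)^K$. By Fubini's theorem, a conclusion that holds for all but finitely many $t$ on each segment holds for almost every confounded assignment mechanism.

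## 4. Identification: trial treatments are used but unrecorded

### 4.1 Identifying assumptions.

**Assumption 2 (Overlap).** The law $q$ and the $W$-marginal of $R$ have bounded densities with respect to each other.

The likelihood ratio $\rho=dq/dp$ is then bounded above and away from zero, and it is determined by the observed laws. The space of $W$ is arbitrary in this section.

Consider raising the prevalence from $t$ to $t+s(1-t)$. The target law becomes $(1-s)P+sQ$, whose regression function is
$$\mu+\frac{s\rho}{1-s+s\rho}\,d. \tag{1}$$

A *linear working model* is a closed subspace $\mathcal F$ of $L^2(q)$, chosen without reference to $t$. Define
$$\mathcal H=\{h\text{ bounded}:\ \rho^ih\in\mathcal F\text{ for all }i\ge0\},$$
$$\mathcal I=\{\Psi^g+q[h]:\ h\in\mathcal H,\ 0\le\mu+h\le1\}.$$
Both sets are determined by the observed laws.

**Theorem 1.** *Let $\mathcal F$ be a linear working model.*

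*(i) For every $(R,Q)$ satisfying Assumption 2 and all but finitely many $t$, if $\mu\in\mathcal F$ then $d\in\mathcal H$ and $\Psi^a\in\mathcal I$.*

*(ii) Conversely, take observed laws with $\mu\in\mathcal F$, with $\mu$ bounded away from $0$ and $1$, and with $\rho$ bounded away from $0$ and $\infty$. Every point of $\mathcal I$ is the value of $\Psi^a$ for a pair $(R,Q)$ that reproduces these laws at some $t\in(0,1)$ and satisfies the working model at every prevalence.*

*For such laws, the working model therefore identifies the LTE if and only if $q[h]=0$ for all $h\in\mathcal H$. In that case $\Psi^a=\Psi^g$.*

Thus the direct effects that can hide behind a good fit are exactly those that stay in the model under repeated multiplication by $\rho$. Often there are none.

**Corollary 1.** *In each of the following cases $\mathcal H=\{0\}$, so a correct working model implies $d=0$ for all but finitely many $t$.*

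*(a) $\mathcal F$ is finite-dimensional and the law of $\rho(W)$ has no atoms.*

*(b) $M$ is binary with $0<P(M=1\mid L)<1$, the model is $\mathcal F=\{f(L)+\beta M\}$ with $f\in L^2$ unrestricted, and the law of $\rho(W)$ has no atoms.*

*(c) $\mathcal F$ consists of all square-integrable functions of a subvector $C$ of $W$, and $\operatorname{Var}\{\rho(W)\mid C\}>0$ almost surely.*

Binary outcomes are usually modelled through a link. Let $\Phi:(0,1)\to\mathbb R$ be an increasing real-analytic bijection, such as the logit, probit or complementary log-log. Let $\mathcal V$ be a $k$-dimensional space of bounded functions. We say that treatment acts as a *label shift* on a set of values of $W$ if $dQ/dP$ depends only on $Y$ there (Saerens et al., 2002).

**Theorem 2.** *Suppose that Assumption 2 holds and that the regression functions of $R$ and $Q$ are bounded away from $0$ and $1$. For all but finitely many $t$, if $\Phi(\mu)\in\mathcal V$, then $\{d\ne0\}$ is almost surely a union of at most $2k^2$ sets on each of which treatment acts as a label shift. In particular, $\Psi^a=\Psi^g$ whenever the law of $(\mu(W),\rho(W))$ gives no mass to any line of nonzero slope.*

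*The exception is genuine. Let $\Phi$ be the logit, let $\mathcal V$ contain the constants and $\Phi(\mu)$, and let $\rho=(1-\mu)r_0+\mu r_1$ for positive constants $r_0\ne r_1$. Then $dQ/dP=r_Y$ keeps the model correct at every prevalence, while $\Psi^a\ne\Psi^g$.*

The exception is the invariance of logistic slopes under outcome-dependent sampling (Prentice and Pyke, 1979). The theorem says that, piece by piece, nothing else can occur.

### 4.2 Consequences for stochastic exposure effects.

The targeted estimator of Wen and Sarvet (2025) is consistent for $\Psi^g$ under any of three combinations of working models. Two of them include a correct outcome model. Under the conditions of Corollary 1, or the line condition of Theorem 2, that same model also gives $\Psi^g=\Psi^a$. In those two cases the estimator is consistent for the LTE at all but finitely many prevalences, without a separate surrogacy assumption.

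**Remark 2.** Wen and Sarvet (2025) obtain the same formula when the treatment is unavailable in the target population. There $t=0$ by design, the observed laws do not restrict $\mu_Q$, and no degree of fit helps. Their two settings thus differ sharply. Our results apply to the first, and not to their data analysis, which belongs to the second.

## 5. Honest inference

Exact fit cannot be confirmed from a sample, so we need a version of these results that tolerates misfit.

Call a random interval $I$ *$(\alpha,\delta)$-honest* if, for every pair $(R,Q)$, the set of $t$ at which $\Pr(\Psi^a\in I)<1-\alpha$ has Lebesgue measure at most $\delta$. No working model or overlap condition is assumed in this definition. If $t$ is drawn from a density bounded by $c$, the unconditional coverage is at least $1-\alpha-c\delta$.

We now allow a more general working model. Let $\mathcal F$ be any uniformly bounded class of functions of $W$, linear or not. Let $\mathcal T$ be a class of test functions bounded by one and containing the constant $1$. The model is *correct* if some $b\in\mathcal F$ satisfies
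$$P[(Y-b)\varphi]=0\quad\text{for all }\varphi\in\mathcal T. \tag{2}$$
If $\mathcal T$ contains all functions bounded by one, this is a regression model. If its members depend on only part of $W$, then $b$ is an instrumental-variable or proximal bridge function (Miao et al., 2018).

Let $\hat P$ and $\hat q$ estimate the observed laws. Fix a tolerance $\tau$ such that, whatever those laws are, with probability at least $1-\alpha$,
$$\sup_{b,\varphi}\big|(\hat P-P)[(Y-b)\varphi]\big|\le\tau,\qquad \sup_{b,\varphi}\big|(\hat q-q)[b\varphi]\big|\le\tau. \tag{3}$$
For independent samples of size $n$ from $P$ and $q$, and classes of finite VC dimension, $\tau$ has order $n^{-1/2}$.

### 5.1 A confidence interval.

A function $z:\mathcal T\to[-1,1]$ is a candidate for the unknown moments $Q[Y\varphi]$. If $z$ were right, the estimated misfit at a higher prevalence would be
$$\hat\Delta_z(s)=\inf_{b\in\mathcal F}\sup_{\varphi\in\mathcal T}\Big|(1-s)\hat P[(Y-b)\varphi]+s\{z(\varphi)-\hat q[b\varphi]\}\Big|.$$

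**Algorithm 1.**

1. Compute $\hat\Delta_z(0)$, which does not depend on $z$. If it exceeds $\tau$, report $[0,1]$.
2. Otherwise retain every $z$ for which $\{s\in[0,1]:\hat\Delta_z(s)\le3\tau\}$ has measure at least $\delta$.
3. Report the smallest interval containing $z(1)$ for all retained $z$, intersected with $[0,1]$.

The length of this interval depends on how far treatment moves the model. For $m\ge2$, let $\kappa_m\ge0$ be the largest constant such that
$$\max_{j<m}\sup_{\varphi\in\mathcal T}\big|q[f_j\varphi]-p[f_{j+1}\varphi]\big|\ \ge\ \kappa_m\max_{j\le m}\max\big(|p[f_j]|,|q[f_j]|\big) \tag{4}$$
for all $b_0,\dots,b_m\in\mathcal F$ and all $f_1,\dots,f_m$ in the span of $b_1-b_0,\dots,b_m-b_0$. This constant depends only on the two classes and on the laws of $W$.

**Theorem 3.** *(i) The interval of Algorithm 1 is $(\alpha,\delta)$-honest.*

*(ii) On the event (3), a correct model passes step 1. Whenever step 1 is passed, some $b_0\in\mathcal F$ has $\sup_\varphi|P[(Y-b_0)\varphi]|\le3\tau$. For any such $b_0$ and every $m\ge2$, each point of the interval lies within*
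$$16\,\tau\,(m/\delta)^m\,(1+\kappa_m^{-1})$$
*of $q[b_0]$.*

The algorithm does not require $m$ or $\kappa_m$. The exceptional set has measure at most $\delta$ however large $\mathcal F$ is, so the class may incorporate a search over many models.

*Example 3 (Many exposures).* Let $W$ consist of $D$ binary variables. Let $\mathcal F$ contain all $[0,1]$-valued functions of at most $k$ of them, and let $\mathcal T$ contain all functions of at most $3k+1$ of them that are bounded by one. Suppose that, for each set $J$ of at most $3k$ variables:

- the laws of $W_J$ under $p$ and $q$ have ratio in $[\Gamma^{-1},\Gamma]$;
- some further variable has conditional means given $W_J$ that differ between $p$ and $q$ by at least $\gamma$ in every stratum.

Then $\kappa_2\ge\gamma/\Gamma$ (Appendix C). If the model is correct, the length is at most a constant multiple of
$$\frac{\Gamma}{\gamma\delta^2}\left\{\frac{16^k+k\log D+\log(1/\alpha)}{n}\right\}^{1/2}.$$

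*Example 4 (Surrogacy fails).* Let $W=(Z,X)$ be discrete, where $Z$ is early exposure history and $X$ is a noisy measurement of a latent state $H$. Suppose that $(X,Y)$ depends on $(A,Z)$ only through $H$, and that the matrix $P(X\mid H)$ is invertible. Take $\mathcal F$ to be the functions of $X$ with a sufficiently large bound, and $\mathcal T$ the functions of $Z$ bounded by one.

The solution of $E\{b(X)\mid H\}=E(Y\mid H)$ satisfies (2), and $\Psi^a=q[b]$, which in general differs from $\Psi^g$. If the matrix with rows indexed by $z$ and columns $p(\cdot,x)$ and $q(\cdot,x)$ has full column rank, then $\kappa_2>0$. The interval then shrinks to $\Psi^a$ at the root-$n$ rate. Its validity does not rely on the latent-state explanation being true.

### 5.2 Optimality.

Let $W$ take finitely many values. Fix positive laws $p_0$ and $q$, and put $p_u=(1-u)p_0+uq$. Let $\mathcal F$ and $\mathcal T$ be linear spaces containing the constants.

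A *chain of length $j$* is a sequence $f_1,\dots,f_j\in\mathcal F$ such that
$$q[f_i\varphi]=p_0[f_{i+1}\varphi]\qquad(i<j,\ \varphi\in\mathcal T).$$
For regression models this says $f_{i+1}=(q/p_0)f_i$. A chain is *null* if each member has mean zero under both $p_0$ and $q$. The *order* $m$ of the model is the least $j$ for which all chains of length $j$ are null, with $m=\infty$ if there is no such $j$. It can be found by linear algebra. Similar chains appear in Kronecker's theory of matrix pencils (Gantmacher, 1959).

Since $1\in\mathcal F$, we have $m\ge2$. Every such integer occurs. For regression on polynomials of degree at most $m-2$ in $q/p_0$, the order is $m$ when this ratio takes at least $m$ values.

Suppose we have $n$ independent draws from each of $P$ and $q$. Fix $B\ge1$. Let $\mathcal P$ be the set of target laws that have $W$-marginal $p_u$ for some $u\in[0,3/4]$ and satisfy (2) with $|b|\le B$. Let $\ell^*(n,\delta)$ be the infimum of the numbers $\ell$ for which some $(\alpha,\delta)$-honest interval has length at most $\ell$ with probability at least $1-\alpha$, throughout $\mathcal P$.

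**Theorem 4.** *Let $0<\alpha<1/4$. There are positive constants $c$, $C$ and $\delta_0$ such that, for all $n$ and all $0<\delta\le\delta_0$,*
$$c\min(1,n^{-1/2}\delta^{-m})\ \le\ \ell^*(n,\delta)\ \le\ C\min(1,n^{-1/2}\delta^{-m}),$$
*where the minimum is read as $1$ if $m=\infty$. Algorithm 1 attains the upper bound.*

For fixed $\delta$, there are thus only two possibilities. Either the LTE can be learned at the parametric rate without surrogacy, or no honest interval shrinks uniformly over $\mathcal P$. In the first case, the order gives the exact cost of making the exceptional set smaller. Shrinking intervals require $\delta$ to be of larger order than $n^{-1/(2m)}$.

## 6. Discussion

When a treatment is used but unrecorded, the target study contains information about the treated outcome that standard analyses supply by assumption. We have characterized that information exactly for linear regression models and linear moment models. We have also given a procedure that extracts it for general classes.

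There are several limitations. The exposure distribution must still be transportable from the trial. The prevalence must not be tuned to the rest of the system, and this cannot be verified from one study. The working model, or a class containing all models that will be tried, must be fixed in advance.

When treatment barely changes $W$, or the model is very flexible, $\kappa_m$ can be small and the interval wide. Identification that rests only on the curvature of a link should be expected to behave in this way. Our constants are conservative, and we have not studied computation or numerical performance. Finally, the lower bound covers linear models on finite spaces. Optimal rates for nonlinear and infinite-dimensional classes remain open.

## Appendix A. Proofs of Theorem 1 and Corollary 1

Because $\mathcal F$ is closed and $\rho$ is bounded, the Weierstrass theorem shows that $\mathcal H$ is closed under multiplication by any function of $\rho$ that is continuous on a compact interval containing its range.

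*Part (i).* Let $\mu_R$ be the regression function of $R$, and let $r$ be the density of $q$ with respect to the $W$-marginal of $R$. The regression function of $P_u$ is
$$\mu_u=\frac{(1-u)\mu_R+ur\mu_Q}{1-u+ur}.$$
By overlap, the denominator is uniformly bounded away from zero for complex $u$ near $[0,1]$. Hence $u\mapsto\mu_u$ is analytic as a map into $L^2(q)$. Its projection onto $\mathcal F^\perp$ vanishes either at finitely many points of $[0,1]$ or at all of them.

In the first case, take those points as the exceptional set. At any other $t$ we have $\mu\notin\mathcal F$, and there is nothing to prove.

In the second case, (1) belongs to $\mathcal F$ for all $s\in[0,1]$. So do its Taylor coefficients at $s=0$, which include $(1-\rho)^i\rho d$ for all $i\ge0$. Thus $\rho d\in\mathcal H$, and multiplying by $1/\rho$ gives $d\in\mathcal H$. Since $0\le\mu+d\le1$, it follows that $\Psi^a\in\mathcal I$.

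*Part (ii).* Take $h\in\mathcal H$ with $0\le\mu+h\le1$. Let $Q$ have marginal $q$ and regression function $\mu+h$. The ratio $dQ/dP$ is bounded, so we can choose $t\in(0,1)$ with $t\,dQ/dP\le1/2$. Then $R=(P-tQ)/(1-t)$ is a probability law, and overlap holds.

The regression function of any $P_u$ is given by (1) with $d=h$ and $s=(u-t)/(1-t)$. The denominator is bounded away from zero, so this function lies in $\mathcal F$. The LTE is $\Psi^g+q[h]$.

Finally, if $h\in\mathcal H$ has $q[h]\ne0$, small multiples of $h$ give an interval of values in $\mathcal I$. This proves the last assertion. ∎

*Proof of Corollary 1.* Let $h\in\mathcal H$.

(a) The functions $\rho^ih$ are linearly dependent, so $\pi(\rho)h=0$ for some nonzero polynomial $\pi$. Since $\rho(W)$ has no atoms, $\pi(\rho)\ne0$ almost surely. Hence $h=0$.

(b) For each $i$, the difference $\rho(L,1)^ih(L,1)-\rho(L,0)^ih(L,0)$ is almost surely constant. Consider the signed measure with mass $h(L,1)$ at $\rho(L,1)$ and mass $-h(L,0)$ at $\rho(L,0)$. Its moments are almost surely constant, so it almost surely equals one fixed measure.

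If that measure had an atom at $x$, then almost surely $x\in\{\rho(L,0),\rho(L,1)\}$, and $\rho(W)$ would have an atom. So the measure is zero. Treatment does not affect $L$, so $E_p(\rho\mid L)=1$. Thus $\rho(L,0)=\rho(L,1)$ forces both values to be one, which has probability zero. Hence $h=0$.

(c) Both $h$ and $\rho h$ are functions of $C$, so $h^2\operatorname{Var}(\rho\mid C)=0$. ∎

## Appendix B. Proof of Theorem 2

The functions $\mu_u$ take values in a compact subset of $(0,1)$, near which $\Phi$ extends holomorphically. So $u\mapsto\Phi(\mu_u)$ is analytic near $[0,1]$. As in Appendix A, it suffices to treat the case in which $\Phi(\mu_u)\in\mathcal V$ for every $u$.

Put $r_1=\rho\mu_Q/\mu$ and $r_0=\rho(1-\mu_Q)/(1-\mu)$. Then
$$dQ/dP=r_Y(W),\qquad \rho=(1-\mu)r_0+\mu r_1,$$
and $r_0\ne r_1$ exactly where $d\ne0$. For $\sigma>0$, applying $\Phi$ to the regression function of $(P+\sigma Q)/(1+\sigma)$ gives
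$$F_w(\sigma)=\Phi\circ\operatorname{expit}\left\{\operatorname{logit}\mu(w)+\log\frac{1+\sigma r_1(w)}{1+\sigma r_0(w)}\right\}.$$
In a basis of $\mathcal V$, we have $F_w(\sigma)=\sum_{j\le k}\beta_j(\sigma)v_j(w)$ with continuous coefficients $\beta_j$. Outside one null set of $w$, this holds at all rational $\sigma$, and therefore at all $\sigma>0$. The corresponding functions $F_w$ span a space of dimension at most $k$.

If $r_0(w)\ne r_1(w)$, then $F_w$ extends analytically to $\sigma>-1/\max\{r_0(w),r_1(w)\}$ and is unbounded at that endpoint. Functions with distinct endpoints are linearly independent. Indeed, a linear relation would continue analytically to the largest endpoint involved, where exactly one term is unbounded. So $\max(r_0,r_1)$ takes at most $k$ values on $\{d\ne0\}$.

In the variable $1/\sigma$ the endpoint is $-\min(r_0,r_1)$, so this also takes at most $k$ values. Hence $(r_0,r_1)$ takes at most $2k^2$ values on $\{d\ne0\}$. On each level set, treatment is a label shift, and $(\mu,\rho)$ lies on a line of slope $r_1-r_0\ne0$.

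For the converse, set $dQ/dP=r_Y$ and construct $R$ as in Appendix A. The logit of the regression function of each $P_u$ differs from $\operatorname{logit}\mu$ by a constant, so the model is correct at every prevalence. However,
$$\Psi^a-\Psi^g=r_1p[\mu]-p[\rho\mu]=(r_1-r_0)\,p[\mu(1-\mu)]\ne0.\qquad∎$$

## Appendix C. Proof of Theorem 3

Define $\Delta_z$ like $\hat\Delta_z$, with $(P,q)$ in place of the estimates. Both functions are continuous in $s$. On the event (3), they differ by at most $\tau$.

*Part (i).* Fix $(R,Q)$ and define
$$\mathcal A=\Big\{u\in[0,1]:\inf_b\sup_\varphi|P_u[(Y-b)\varphi]|\le2\tau\Big\},$$
$$\mathcal E=\{t\in\mathcal A:\operatorname{Leb}(\mathcal A\cap[t,1])<\delta\}.$$
Then $\operatorname{Leb}(\mathcal E)\le\delta$. Let $t\notin\mathcal E$ and suppose (3) holds.

If step 1 fails, the interval is $[0,1]$ and covers $\Psi^a$. If it is passed, then $t\in\mathcal A$, so $\mathcal A\cap[t,1]$ has measure at least $\delta$. Its image under $u\mapsto s=(u-t)/(1-t)$ has at least the same measure. On that image, the true moments $z(\varphi)=Q[Y\varphi]$ satisfy $\hat\Delta_z(s)\le3\tau$. So this $z$ is retained, and $z(1)=\Psi^a$.

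*Part (ii).* The first two claims follow from $|\hat\Delta_z(0)-\Delta_z(0)|\le\tau$. Fix $b_0$ and a retained $z$, and put $e(\varphi)=z(\varphi)-q[b_0\varphi]$. We must bound $|e(1)|$.

The closed set $\{s:\Delta_z(s)\le4\tau\}$ has measure at least $\delta$. It therefore contains points $s_1<\dots<s_m$ with $s_1\ge\delta/m$ and $s_{i+1}-s_i\ge\delta/m$. Choose $b_i\in\mathcal F$ with misfit at most $5\tau$ at $s_i$. Put
$$h_i=(b_i-b_0)/s_i,\qquad p^{(i)}=(1-s_i)p+s_iq.$$
The expression whose absolute value defines that misfit equals
$$(1-s_i)P[(Y-b_0)\varphi]+s_i\{e(\varphi)-p^{(i)}[h_i\varphi]\}.$$
Consequently,
$$|e(\varphi)-p^{(i)}[h_i\varphi]|\le8\tau m/\delta\qquad(\varphi\in\mathcal T). \tag{5}$$

Let $w_i=\prod_{k\ne i}(s_i-s_k)^{-1}$ be the divided-difference weights. They satisfy $\sum_iw_i\pi(s_i)=0$ for every polynomial $\pi$ of degree at most $m-2$, and
$$\sum_i|w_i|\le(m/\delta)^{m-1}\sum_i\frac1{(i-1)!\,(m-i)!}\le2(m/\delta)^{m-1}.$$
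Define
$$f_j=\sum_iw_i(-s_i)^{m-j}(1-s_i)^{j-1}h_i,\qquad j=1,\dots,m.$$
For $j<m$, multiply the difference in (5) by $w_i(-s_i)^{m-j-1}(1-s_i)^{j-1}$ and sum over $i$. The terms in $e(\varphi)$ cancel, which leaves
$$|q[f_j\varphi]-p[f_{j+1}\varphi]|\le\eta:=16\tau(m/\delta)^m.$$
By (4), both $|p[f_j]|$ and $|q[f_j]|$ are at most $\eta/\kappa_m$ for every $j$.

Next, $h_1=\sum_iw_i\Lambda(s_i)h_i$, where $\Lambda(s)=\prod_{k\ge2}(s-s_k)$. Each factor can be written as
$$s-s_k=-\{(1-s_k)(-s)+s_k(1-s)\}.$$
Expanding the product shows that $(-1)^{m-1}h_1$ is a convex combination of $f_1,\dots,f_m$. Hence $|p^{(1)}[h_1]|\le\eta/\kappa_m$. Taking $i=1$ and $\varphi=1$ in (5) gives $|e(1)|\le\eta(1+\kappa_m^{-1})$. ∎

*Details for Example 3.* The functions $f_1,f_2$ in (4) depend on some $W_J$ with $|J|\le3k$. Let $W_i$ be the further variable. Take $\varphi=\pm\{W_i-E_p(W_i\mid W_J)\}$, choosing the sign in each stratum so that $q[f_1\varphi]\ge\gamma q[|f_1|]$. This choice has $p[f_2\varphi]=0$.

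Exchanging $p$ and $q$ shows that the left side of (4) is also at least $\gamma p[|f_2|]$. The bound on the density ratio then gives $\kappa_2\ge\gamma/\Gamma$. Products $b\varphi$ involve at most $4k+1$ variables. Hoeffding's inequality, with a union bound over sets of variables and sign patterns, gives the stated order of $\tau$.

## Appendix D. Proof of Theorem 4

Identify signed measures with their mass functions. Let $\mathcal N$ be the space of signed measures that annihilate $\mathcal T$, and write $\nu\equiv\nu'$ if $\nu-\nu'\in\mathcal N$. Members of $\mathcal N$ have total mass zero. Constants below do not depend on $n$ or $\delta$.

**Step 1: chains along the segment.** Given a chain $f_1,\dots,f_j$, define linear maps $U$ and $V$ on homogeneous polynomials in $x,y$, of degrees $j-1$ and $j$ respectively:
$$U(x^{j-i}y^{i-1})=f_i,\qquad V(x^{j-i+1}y^{i-1})=p_0f_i,\qquad V(y^j)=qf_j.$$
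The chain relations give $p_0U(\Pi)=V(x\Pi)$ and $qU(\Pi)\equiv V(y\Pi)$. With $x_u=(1-u)x+uy$, it follows that
$$p_uU(\Pi)\equiv V(x_u\Pi). \tag{6}$$
The chain is null exactly when every $V(\Pi)$ has total mass zero.

For $u<1$, the functions $U(x_u^{j-i}y^{i-1})$, $i=1,\dots,j$, form a chain for the pair $(p_u,q)$. The substitution $x\mapsto x_u$ is invertible. It therefore gives a linear bijection between chains for $(p_0,q)$ and chains for $(p_u,q)$, and this bijection preserves nullity.

**Step 2: upper bound.** The interval $[0,1]$ gives $\ell^*\le1$, so suppose $m<\infty$. Consider the linear map on $\mathcal F^m$ with components
$$\varphi\mapsto q[f_j\varphi]-p_u[f_{j+1}\varphi],\qquad j<m.$$
It is continuous in $u$, and by Step 1 its rank is constant on $[0,3/4]$. Its smallest nonzero singular value is therefore bounded below on that interval. All the means $p_u[f_j]$ and $q[f_j]$ vanish on its kernel. Hence $\kappa_m$ is bounded below throughout $\mathcal P$.

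Apply Algorithm 1 to the members of $\mathcal F$ bounded by $B$ and the members of $\mathcal T$ bounded by one. By Hoeffding's inequality we may take $\tau=O(n^{-1/2})$. Theorem 3 gives the upper bound.

**Step 3: a direction that nearly preserves the model.** We find $t_*\in(0,1/2)$ and a signed measure $\zeta$ of nonzero total mass such that, for $t$ near $t_*$,
$$\zeta=p_t\gamma_t+\nu_t+\varepsilon_t. \tag{7}$$
Here $\gamma_t\in\mathcal F$ and $\nu_t\in\mathcal N$ are bounded and continuous in $t$. The remainder is $\varepsilon_t=O(|t-t_*|^{m-1})$ if $m<\infty$, and $\varepsilon_t=0$ if $m=\infty$.

Take a non-null chain of length $j$, where $j=m-1$ if $m<\infty$ and $j=\dim\mathcal F+1$ otherwise. The powers $x_u^j$ span the homogeneous polynomials of degree $j$. So $\zeta=V(x_{t_*}^j)$ has nonzero total mass for all but finitely many $t_*$. Since $x_{t_*}=x_t+(t_*-t)(y-x)$, the binomial theorem gives
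$$x_{t_*}^j=x_t\Pi_t+(t_*-t)^j(y-x)^j,$$
with $\Pi_t$ polynomial in $t$. By (6), we obtain (7) with $\gamma_t=U(\Pi_t)$ and a remainder of order $|t-t_*|^j$. This settles the case $m<\infty$.

For $m=\infty$, let $G_t$ be the matrix of the map $b\mapsto p_tb$ modulo $\mathcal N$, and let $r$ be its maximal rank over $t$. Choose $t_*$ so that this rank is also attained there. Append the column representing $\zeta$.

Every minor of size $r+1$ that involves the new column is a polynomial in $t$ of degree at most $r<j$. It is also $O(|t-t_*|^j)$, so it vanishes identically. Thus $\zeta$ lies in the column space of $G_t$ for $t$ near $t_*$. Cramer's rule gives (7) with $\varepsilon_t=0$.

**Step 4: two families of laws.** A target law with marginal $p_t$ is specified by $F(w)=P(W=w,Y=1)$. For $\theta=(\xi,\nu)\in\mathcal F\times\mathcal N$ and $\lambda>0$, put
$$F_t^\theta=p_t\xi+\nu,\qquad \tilde F_t^\theta=F_t^\theta+\lambda(t-t_*)\zeta.$$
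Let $\theta$ lie in a small ball $\mathcal B'$ around $(1/2,0)$, and let $\lambda$ be small. Then all the regression functions take values in $[1/4,3/4]$ for $t\in[0,1]$.

Both expressions are affine in $t$, so each is the family $P_t$ of some pair $(R,Q)$ with trial law $q$. Their LTEs are
$$q[\xi]\qquad\text{and}\qquad q[\xi]+\lambda(1-t_*)\sum_w\zeta(w).$$
The first family satisfies (2) with $b=\xi$ at every $t$.

Let $J=[t_*,t_*+6\delta]$, which lies in $[0,3/4]$ for small $\delta_0$. For $t\in J$, put $\theta_t=\theta+\lambda(t-t_*)(\gamma_t,\nu_t)$. By (7),
$$\tilde F_t^\theta-F_t^{\theta_t}=O(\lambda\delta^m), \tag{8}$$
and this difference is zero if $m=\infty$. The LTEs attached to these two laws differ by
$$\lambda(1-t_*)\sum_w\zeta(w)+O(\lambda\delta).$$
For small $\delta_0$, the difference is at least $c_1\lambda$ in absolute value, for some $c_1>0$.

**Step 5: avoiding both exceptional sets.** Let $I$ be honest. Let $\mathcal B$ be the ball concentric with $\mathcal B'$ that has half its volume. For small $\lambda$, we have $\theta_t\in\mathcal B'$ whenever $\theta\in\mathcal B$ and $t\in J$. Draw $(\theta,t)$ uniformly from $\mathcal B\times J$.

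For each $\theta$, coverage under $\tilde F_t^\theta$ is below $1-\alpha$ on a set of $t$ of measure at most $\delta$. This event therefore has probability at most $1/6$.

For fixed $t$, the map $\theta\mapsto\theta_t$ is a translation. The density of $(\theta_t,t)$ is thus at most twice the uniform density on $\mathcal B'\times J$. By honesty and Fubini's theorem, coverage under $F_t^{\theta_t}$ is below $1-\alpha$ with probability at most $1/3$. Hence there is a pair $(\theta,t)$ at which both coverages are at least $1-\alpha$.

We finish with the usual two-point argument (see Low, 1997). Take $\lambda=c_2\min(1,n^{-1/2}\delta^{-m})$. The trial samples have the same law in the two cases. By (8), the Kullback–Leibler divergence between the target samples is $O(n\lambda^2\delta^{2m})=O(c_2^2)$, and it is zero if $m=\infty$. For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/4$.

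Under $F_t^{\theta_t}$, which belongs to $\mathcal P$, the interval therefore contains both LTEs with probability at least $1-2\alpha-1/4>\alpha$. On that event its length is at least $c_1\lambda$. Hence $\ell^*(n,\delta)\ge c_1\lambda$. ∎
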